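# Clusters, Concepts, and Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clustering algorithm of Rice and Siff selects part of a concept lattice by repeatedly joining all nearest pairs of extents. Whether a set of objects is an extent can be checked in polynomial time. We ask whether one can also tell efficiently, by any method, if the algorithm selects it.

The answer is no. We prove that the problem

- is EXPTIME-complete, even when every set of objects is an extent
- is EXPTIME-complete even when the context is reduced and the set consists of *two* objects
- cannot be solved in time $2^{c|\mathcal O|}|\mathcal A|^{O(1)}$ for a certain constant $c>0$, where $\mathcal O$ and $\mathcal A$ are the sets of objects and attributes.

The lower bound uses no unproved assumption, and the context is given as an explicit table of 0's and 1's. The proof shows that any polynomial of bounded degree can be used to prescribe the order in which neighboring extents are joined. For a suitable polynomial, the algorithm makes exponentially many copies of a Boolean circuit, evaluates them one at a time, and passes values between them.

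## 1 Introduction

A binary relation between objects and attributes can have far too many concepts to inspect. Rice and Siff [15] proposed to select some of them by hierarchical clustering. Their algorithm measures the distance between two sets of objects by comparing their common attributes. When several pairs are nearest, it joins all of them. Its output therefore depends on the relation alone, and every concept lattice acquires a distinguished subfamily.

It is natural to ask which concepts belong to this subfamily. The subfamily can be exponentially large, but that does not make its members hard to recognize. In the exponential examples of [15], a proper non-empty subset is selected exactly when its size is below a given bound. The whole lattice can also be exponentially large, and its members are recognized by computing one closure. One might therefore hope for a direct test, at least for the simplest instance of the question: do two given objects form a cluster?

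We show that this instance is already complete for deterministic exponential time, so no polynomial-time test exists. For comparison, predicting average-linkage clustering is P-complete [6], and predicting the $k$-means method is PSPACE-complete [16].

Section 2 recalls the algorithm and gives upper bounds (Lemma 2.1). Section 3 constructs contexts whose distances are prescribed by a polynomial (Theorem 3.1). Section 4 introduces a model of computation, called a sweep, that captures exponential time (Theorem 4.1). Section 5 shows that the algorithm can carry out any sweep (Theorem 5.1). Section 6 proves the main result (Theorem 6.1). Section 7 discusses its scope, Section 8 describes related work, and Section 9 works through two small examples.

## 2 Concepts and Clusters

### 2.1 Preliminaries

We follow the terminology of [15]. A *context* is a relation $R\subseteq\mathcal O\times\mathcal A$ between finite non-empty sets. For $X\subseteq\mathcal O$, let $\sigma_R(X)$ be the set of attributes shared by all objects in $X$. Let $cl_R(X)$ be the set of objects that have every attribute in $\sigma_R(X)$. The set $X$ is an *extent* if $cl_R(X)=X$, and the *join* of extents $X,Y$ is $cl_R(X\cup Y)$. A context is *reduced* if no row of its table is contained in another row and no column is contained in another column.

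The pseudometric of [15] is

$$\rho_R(X,Y)=\frac{|\sigma_R(X)\,\Delta\,\sigma_R(Y)|}{|\sigma_R(X)\cup\sigma_R(Y)|},$$

with $0/0=0$. Write $f(X)=|\sigma_R(X)|$. We compare distances using the increasing function $\lambda=\rho_R/(1-\rho_R)$, which is $\infty$ when $\rho_R=1$. If $f(X\cup Y)>0$, then

$$\lambda(X,Y)=\frac{|\sigma_R(X)\,\Delta\,\sigma_R(Y)|}{|\sigma_R(X)\cap\sigma_R(Y)|}=\frac{f(X)+f(Y)}{f(X\cup Y)}-2.\tag{1}$$

### 2.2 The Algorithm

The algorithm starts with the worklist $\mathbf C_1=\{cl_R(\{x\})\mid x\in\mathcal O\}$. While $|\mathbf C_k|>1$, iteration $k$ does the following.

- It finds the set $\mathbf E_k$ of all unordered pairs of distinct members of $\mathbf C_k$ at minimum distance. These are the edges of a graph whose vertex set $\mathbf V_k$ consists of their endpoints.
- It obtains $\mathbf C_{k+1}$ by removing $\mathbf V_k$ and then inserting the join of each edge.

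The output is $\mathit{Clusters}(R)=\bigcup_k\mathbf C_k$. Iteration $k$ is said to have $|\mathbf E_k|-1$ *ties*. We study the following problem.

> **Cluster Membership.** Given the table of $R$ and a set $X\subseteq\mathcal O$, decide whether $X\in\mathit{Clusters}(R)$.

The termination proof in [15] counts covers of $\mathcal O$, which gives a doubly exponential bound. The following crude estimates are enough for our purposes.

**Lemma 2.1** *Let $n=|\mathcal O|$.*

(a) *There are at most $2^{n^2}$ iterations. Hence Cluster Membership is in* EXPTIME.

(b) *If every iteration has at most three ties, then the algorithm runs in polynomial time.*

**Proof.** Let $D$ be a member of $\mathbf V_k$ of least size. The join of two distinct extents properly contains at least one of them, so every set inserted on iteration $k$ has more than $|D|$ elements.

(a) Count the members of the worklist of sizes $1,\dots,n$. By the preceding observation, the vector of counts decreases lexicographically on each iteration. Each count is less than $2^n$, so there are at most $2^{n^2}$ vectors. One iteration takes time $2^{O(n)}|\mathcal A|^{O(1)}$.

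(b) A graph with at most four edges has at most one cycle, so its edges can be assigned to distinct endpoints. Thus the inserted sets map injectively to removed sets that they contain, and $|\mathbf C_k|\le n$ for every $k$. The set $D$ is either outside the image of this map or properly contained in its preimage. Hence $\sum_{C\in\mathbf C_k}(n+1-|C|)$, which is initially at most $n^2$, strictly decreases. □

## 3 Prescribed Distances

This section shows that the distances on the power set lattice can be controlled using polynomially many attributes.

Every function $g:\mathcal P(\mathcal O)\to\mathbb Z$ has a unique expansion $g(X)=\sum_{I\subseteq X}\hat g(I)$. This expresses $g$ as a multilinear polynomial in the indicators $\xi_z$, where $\xi_z(X)$ is $1$ if $z\in X$ and $0$ otherwise. We say that $g$ has *degree at most $r$* if $\hat g(I)=0$ whenever $|I|>r$. Its *norm* is $\|g\|=\sum_I|\hat g(I)|$. The norm is subadditive and submultiplicative, and $|g(X)|\le\|g\|$.

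Call $X$ and $Y$ *adjacent* if $|X\setminus Y|=|Y\setminus X|=1$. The *priority* of a pair of sets is the integer

$$\pi(X,Y)=2g(X\cup Y)-g(X)-g(Y).$$

**Theorem 3.1** *Fix $r\ge2$. Let $g$ have degree at most $r$, let $n=|\mathcal O|$, and put*

$$G=\|g\|+1,\qquad Q=1000\,Gn^{r+1},\qquad M=3GQ^r,\qquad\Lambda=\frac{M}{Q-1}.$$

*In time polynomial in $n$ and $G$, one can construct a context $R_g$ on $\mathcal O$ with the following properties.*

(a) *Every subset of $\mathcal O$ is an extent.*

(b) *The number $f(X)$ depends only on $|X|$ and $g(X)$, and $0.998M\le f(X)\le1.002M$.*

(c) *If $X$ and $Y$ are adjacent, then $M\lambda(X,Y)$ differs from $2\Lambda-\pi(X,Y)$ by less than $0.1$.*

(d) *For all $X$ and $Y$, $M\lambda(X,Y)\ge(|X\Delta Y|-0.01)\Lambda$.*

By (c), an adjacent pair of higher priority is strictly nearer than one of lower priority, whatever the sizes of the sets. Part (b) will supply exact ties. Note that $3000G\le\Lambda\le M/999$.

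**Proof.** Put $W(I)=3GQ^{r-|I|}+(-1)^{|I|}\hat g(I)$ if $|I|\le r$, and $W(I)=0$ otherwise. Define

$$\nu(T)=\sum_{I\supseteq T}(-1)^{|I\setminus T|}W(I).$$

By Möbius inversion, $W(I)=\sum_{T\supseteq I}\nu(T)$. If $|T|>r$, then $\nu(T)=0$. If $|T|\le r$, then

$$\nu(T)\ge3GQ^{r-|T|}\Big(1-\sum_{j\ge1}(n/Q)^j\Big)-G>0.$$

For each $T$, create $\nu(T)$ attributes held by exactly the objects outside $T$. There are $W(\emptyset)\le M+G$ attributes in all. For each $x$, some attribute is held by every object except $x$. This proves (a).

By inclusion–exclusion,

$$f(X)=\sum_{I\subseteq X}(-1)^{|I|}W(I)=M\sum_{j=0}^r\binom{|X|}{j}(-1/Q)^j+g(X),$$

which depends only on $|X|$ and $g(X)$. Let $\theta=1-1/Q$. Taylor's theorem gives

$$f(X)=M\theta^{|X|}+g(X)+e(X),\qquad|e(X)|\le M(n/Q)^{r+1}=0.003.\tag{2}$$

Since $n/Q\le0.001/G$, for $0\le i\le n$ we have $\theta^i\ge1-0.001/G$ and $\theta^{-i}\le1+0.002/G$. It follows that $|f(X)/M-1|\le0.002/G$, which completes (b). It also follows that $|M/f(X)-1|\le0.003/G$.

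Let $U=X\cup Y$, $i=|Y\setminus X|$ and $j=|X\setminus Y|$. By (2), the quantity $f(X)-\theta^{-i}f(U)$ differs from $g(X)-g(U)$ by less than $0.01$. Multiplying by $M/f(U)$ gives

$$\Big|M\frac{f(X)}{f(U)}-M\theta^{-i}-\big(g(X)-g(U)\big)\Big|<0.02.$$

Adding the corresponding estimate for $Y$ and using (1), we obtain

$$\big|M\lambda(X,Y)-M(\theta^{-i}+\theta^{-j}-2)+\pi(X,Y)\big|<0.04.$$

Now $M(\theta^{-i}-1)\ge i\Lambda$, with equality for $i=1$. This proves (c). It also proves (d), since $|\pi(X,Y)|+0.04\le5G\le0.01\Lambda$. □

## 4 Sweeps

Adjacent sets differ by a single exchange. We therefore need a model of computation in which information moves only between addresses that differ in one position.

A *word* is a finite sequence over $\{0,1,2\}$. The $i$th *digit* of a word $a$ is

$$d_i(a)=\begin{cases}a_i&\text{if } i=1\text{ or }a_{i-1}=1,\\2-a_i&\text{otherwise.}\end{cases}$$

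A word is determined by its digits. For words of equal length, write $a\prec a'$ if the digits of $a$ lexicographically precede those of $a'$. If $d_i(a)>0$, let $a^{(i)}$ be the word obtained by changing only the letter $a_i$, in such a way that the $i$th digit decreases by one. Earlier digits are unchanged, so $a^{(i)}\prec a$.

A *sweep* consists of positive integers $L,b$ and an acyclic circuit of NOR gates with output gates $y_1,\dots,y_b$. The inputs of the circuit are called *wires*. They are the triples $(i,d,h)$ with $1\le i\le L$, $d\in\{1,2\}$ and $1\le h\le b$. Wires and gates are both called *nodes*, and the *size* of the sweep is the number of nodes. A gate has value $1$ exactly when no node feeding it has value $1$.

A word $a$ of length $L$ *receives* the wire $(i,d,h)$ if $d_i(a)=d$, and *sends* it if $d_i(a)=d-1$. The sweep assigns a value $v(a)\in\{0,1\}^b$ to each such word, by induction along $\prec$. Each received wire $(i,d,h)$ is given the value $v_h(a^{(i)})$, all other wires are given the value $0$, and $v(a)$ is the output of the circuit.

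**Theorem 4.1** *Fix a deterministic one-tape Turing machine that returns its head to the starting cell before halting. Suppose it halts on $w$ in fewer than $2^\ell$ steps, where $\ell\ge\max(1,|w|)$. In time polynomial in $\ell$, one can construct a sweep of size $O(\ell)$ with $L=2\ell+1$, and a word $a^*$, such that $v_b(a^*)=1$ if and only if the machine accepts $w$.*

The proof uses a long path that increases along $\prec$. Let $j(a)$ be the number of consecutive non-zero digits at the beginning of $a$.

**Lemma 4.2** *There are distinct words $\omega(0),\dots,\omega(2^\ell-1)$ of length $\ell$ such that*

(a) *for $t>0$, the number $j=j(\omega(t))$ is positive and $\omega(t)^{(j)}=\omega(t-1)$;*

(b) *for $0\le t\le\ell$, $\omega(t)=1^t0^{\ell-t}$.*

*The last word can be computed in time polynomial in $\ell$.*

**Proof.** Traverse in preorder the complete binary tree with levels $1,\dots,\ell$. Let $c_i(t)$ count the vertices of level $i$ among the first $t$ visited, and put $c_0(t)=1$. Let the $i$th letter of $\omega(t)$ be $0,1,2,1$ according as $c_i(t)\equiv0,1,2,3\pmod 4$. Part (b) is immediate, and the last word is given by $c_i=2^{i-1}$.

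Fix $t$ and omit it from the notation. We claim that

$$\text{if }c_i=2c_{i-1}-2+d\text{ with }d\in\{0,1,2\},\text{ then the } i\text{th digit is }d.\tag{3}$$

If $c_{i-1}$ is odd, then $i=1$ or the preceding letter is $1$, and the $i$th letter is $d$. If $c_{i-1}$ is even, then the preceding letter is not $1$, and the $i$th letter is $2-d$. This proves (3).

Suppose the $t$th vertex has level $j$. For $i\le j$, its ancestor at level $i$ is the $c_i$th vertex of that level, so $c_i\in\{2c_{i-1}-1,2c_{i-1}\}$. If $j<\ell$, its children have not been visited, so $c_{j+1}=2c_j-2$. By (3), $j(\omega(t))=j$. Passing from $t$ to $t-1$ decreases $c_j$ by one and changes no other count, so (3) gives (a). In particular, the words increase along $\prec$ and are distinct. □

**Proof of Theorem 4.1** Let the tape be infinite in both directions, with the input and the head starting at cell $0$. Regard a halted configuration as repeating forever. Let $T(s,i)$ record the symbol in cell $i$ after $s$ steps, together with the state if the head is there. For a fixed function $F$,

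$$T(s,i)=F\big(T(s-1,i-1),\,T(s-1,i),\,T(s-1,i+1)\big).$$

For $0\le s,t<2^\ell$, define the triple

$$J(s,t)=\big(T(s,t-s-2),\,T(s,t-s-1),\,T(s,t-s)\big).$$

It obeys two rules.

- If $t>0$, its first two entries are the last two entries of $J(s,t-1)$. If $t=0$, they are blank, since the head cannot reach those cells in $s$ steps.
- If $s>0$, its third entry is $F(J(s-1,t))$. If $s=0$, it is $T(0,t)$.

We store $J(s,t)$ at the word $\Omega(s,t)=\omega(s)\,1\,\omega(t)$. Because of the middle letter, the first and last $\ell$ digits of this word are those of $\omega(s)$ and $\omega(t)$. Let $j=j(\omega(s))$ and $j'=j(\omega(t))$. By Lemma 4.2, $j=0$ exactly when $s=0$, and otherwise $\Omega(s,t)^{(j)}=\Omega(s-1,t)$. Likewise, $j'=0$ exactly when $t=0$, and otherwise $\Omega(s,t)^{(\ell+1+j')}=\Omega(s,t-1)$.

The first output of the circuit is the constant $1$. Outputs $2,\dots,b-1$ encode a triple, and output $b$ says whether its third entry contains the accepting state. Thus $b$ is a constant. The circuit does the following.

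1. It reads the digits of the current word, using the fact that $(i,d,1)$ has value $1$ exactly when $d_i=d$. From these it recovers the letters.
2. It finds $j$ and $j'$ by conjunctions over prefixes of the two blocks. When they are positive, it selects the triples received at positions $j$ and $\ell+1+j'$.
3. It compares the last block with all the words $1^i0^{\ell-i}$, using conjunctions over prefixes and suffixes. By Lemma 4.2(b), this identifies $t$ if $t\le\ell$, and the corresponding values $T(0,t)$ are built into the circuit. If there is no match, $T(0,t)$ is blank.
4. It applies the two rules.

Each step needs $O(\ell)$ gates. Induction on $s+t$ shows that $v(\Omega(s,t))$ encodes $J(s,t)$. The triples produced at other words are irrelevant. Take $a^*=\Omega(2^\ell-1,2^\ell-1)$, whose third entry is $T(2^\ell-1,0)$. □

## 5 Simulation by Clustering

The main result of this section says that an initial part of a run of the clustering algorithm can evaluate any sweep.

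**Theorem 5.1** *Given a sweep of size $S$ and a word $a^*$ of length $L$, one can construct in polynomial time a set $\mathcal O$ of $O(S)$ objects, a function $g$ of degree at most $12$ and norm $S^{O(1)}$, and a set $Z\subseteq\mathcal O$ with $|Z|=L+3$, such that the following holds. For some $K$, the run on $R_g$ (with $r=12$) satisfies:*

(a) *Each of $\mathbf C_1,\dots,\mathbf C_K$ is an antichain of sets of size at most $|Z|$.*

(b) *Every pair joined before iteration $K$ has $M\lambda<2\Lambda+1$.*

(c) *Every pair of distinct members of $\mathbf C_K$ has $M\lambda>2\Lambda+9$.*

(d) *If $v_b(a^*)=1$, then $Z\in\mathbf C_K$. Otherwise $Z\notin\mathit{Clusters}(R_g)$.*

We first describe the objects and the intended joins, and then prove two lemmas.

Add to the circuit a gate $y^*$ that is fed only by $y_b$ and feeds nothing. The objects form $L+2$ *layers*:

$$B_i=\{(i,0),(i,1),(i,2)\}\quad(1\le i\le L),\qquad B_{L+1}=\{\#\},\qquad B_{L+2}=\{\text{nodes}\}.$$

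For a word $u$ of length at most $L$, put $[u]=\{(i,u_i)\mid 1\le i\le|u|\}$. If $a$ has length $L$, we also treat $a\#$ as a word of length $L+1$, with $[a\#]=[a]\cup\{\#\}$. The *kit* of $u$ is

$$\mathit{Kit}(u)=\big\{[u]\cup\{z\}\ \big|\ z\in B_j\text{ for some }j>|u|\big\}.$$

The kit of the empty word consists of all singletons. The members of $\mathit{Kit}(a\#)$ are called the *tokens* of $a$ and are written $\langle a,x\rangle=[a]\cup\{\#,x\}$. Define

$$Z=\langle a^*,y_b\rangle\cup\langle a^*,y^*\rangle.$$

There are two kinds of *arcs at $a$*. There is an arc $x\to y$ if $x$ feeds the gate $y$ and $x$ is either a gate or a wire received by $a$. There is an arc $y_h\to(i,d,h)$ if $a$ sends the wire $(i,d,h)$. No wire is both sent and received by $a$, so two nodes are connected by at most one arc at $a$.

The following pairs of adjacent sets are called *admissible*.

- An *expansion pair* consists of members $[u]\cup\{z\}$ and $[u]\cup\{z'\}$ of a kit with $|u|\le L$, where exactly one of $z,z'$ lies in $B_{|u|+1}$.
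- An *arc pair* with *tail* $x$ consists of $\langle a,x\rangle$ and $\langle a,y\rangle$, where $x\to y$ is an arc at $a$.
- A *transfer pair* consists of $\langle a^{(i)},m\rangle$ and $\langle a,m\rangle$, where $a$ receives $m=(i,d,h)$.

Joining all expansion pairs of $\mathit{Kit}(u)$ replaces that kit by the kits of $u0,u1,u2$ if $|u|<L$, and by the tokens of $u$ if $|u|=L$. The union of an arc pair or a transfer pair is called *spent*. A spent set has size $L+3$, and the only tokens it contains are the two that formed it. Kit members and spent sets are called *regular*.

Put $\phi(u)=3|u|-d_{|u|}(u)$ for $1\le|u|\le L$, and $\phi=0$ on the empty word. List the nodes with the wires first and the gates in topological order. Assign them integers $\kappa(x)>3L$, of size $O(S)$, that strictly decrease along the list.

**Lemma 5.2** *One can construct in polynomial time a function $g$ of degree at most $12$ and norm $S^{O(1)}$ with the following properties.*

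(a) *The expansion pairs of $\mathit{Kit}(u)$ have priority $2\phi(u)$, and they all have the same distance in $R_g$.*

(b) *The arc pairs at $a$ with tail $x$ have priority $2\kappa(x)$, and they all have the same distance in $R_g$.*

(c) *Every transfer pair has higher priority than every pair in* (a) *and* (b).

(d) *Every other adjacent pair of regular sets has priority at most $-10$.*

**Proof.** Define the following functions of $X\subseteq\mathcal O$:

$$n_j=|X\cap B_j|,\qquad\mu_j=\sum_{l>j}n_l,\qquad o_j=n_j-\binom{n_j}2,$$

$$\eta_{i,d}=\xi_{(i-1,1)}\,\xi_{(i,d)}+(1-\xi_{(i-1,1)})\,\xi_{(i,2-d)},$$

where $\xi_{(0,1)}=1$. We always have $o_j\le1$. If $n_j\le2$, then $o_j$ indicates whether $X$ meets $B_j$. If $X$ agrees with $[u]$ on the first $i\le|u|$ layers, then $\eta_{i,d}$ indicates whether $d_i(u)=d$.

For each $x\to y$ that is an arc at some word, put

$$\alpha_{xy}=\begin{cases}\xi_x\xi_y&\text{if }x,y\text{ are gates},\\ \xi_x\xi_y\,\eta_{i,d}&\text{if }x=(i,d,h),\\ \xi_x\xi_y\,\eta_{i,d-1}&\text{if }y=(i,d,h).\end{cases}$$

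Finally, put

$$A=\sum\alpha_{xy},\qquad H=\xi_\#\sum_{(i,d,h)}\xi_{(i,d,h)}\,\eta_{i,d-1}\,\eta_{i,d},\qquad D=\sum_{j=1}^{L+2}\binom{n_j}2,$$

$$N=\sum_{j=1}^{L+1}(1-o_j)\binom{\mu_j}2,\qquad P=N+D(D-1)+(D-A-H)^2.$$

The three terms of $P$ are non-negative integers. We claim that

$$\begin{gathered}P=0\text{ on regular sets, and}\\P\ge1\text{ on the union of an inadmissible adjacent pair of regular sets.}\end{gathered}\tag{4}$$

A regular set has at most one object beyond any layer that it misses, so $N=0$. The triple $(D,A,H)$ equals $(0,0,0)$ on a kit member, $(1,1,0)$ on the union of an arc pair, and $(1,0,1)$ on the union of a transfer pair. This proves the first assertion.

For the second, note that adjacent sets have equal size. If both are spent, their union has $L+4$ objects in $L+2$ layers, so $D\ge2$. Otherwise they are kit members $[u]\cup\{z\}$ and $[u']\cup\{z'\}$ with $|u|=|u'|$. There are three cases.

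- Suppose $u=u'$ and $|u|\le L$. If neither $z$ nor $z'$ lies in $B_{|u|+1}$, then $N\ge1$. If both do, then $(D,A,H)=(1,0,0)$.
- Suppose $u=u'=a\#$. No arc at $a$ connects $z$ and $z'$, so $(D,A,H)=(1,0,0)$.
- Suppose $z=z'$ and the words differ in exactly one letter. Then $D=1$ and $A=0$. If $H\ne0$, the sets must be tokens, $z$ must be a wire $(i,d,h)$, and the words must differ at position $i$, with digits $d-1$ and $d$ there. That is a transfer pair. Hence $H=0$.

This establishes (4).

For $1\le i\le L$, let $\chi_i=o_{i+1}\big(o_{i+2}+(1-o_{i+2})\mu_{i+2}\big)$. On $\mathit{Kit}(u)$, this equals $1$ if $i<|u|$ and $0$ otherwise. On spent sets it equals $1$. Define

$$g_0=\sum_{i=1}^L\chi_i\sum_{d=0}^2(3i-d)\,\eta_{i,d}+\sum\kappa(x)\,\alpha_{xy},$$

$$g_1=g_0+(4\|g_0\|+1)H,\qquad g=g_1-(2\|g_1\|+5)P.$$

Each binomial coefficient above is a sum of products of two indicators. Thus $g$ has integer coefficients and polynomial norm. Its degree is at most $12$, which is the bound for $(D-A-H)^2$.

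On $\mathit{Kit}(u)$, the function $g$ has the constant value $\gamma(u)=\sum\phi(u')$, where $u'$ ranges over the proper prefixes of $u$. On the union of an expansion pair of this kit, its value is $\gamma(u)+\phi(u)$. On the union of an arc pair at $a$ with tail $x$, its value is $\gamma(a\#)+\kappa(x)$. Together with (1) and Theorem 3.1(b), these values give (a) and (b).

The priorities in (a) and (b) involve only $g_0$, so they are at most $4\|g_0\|$. A transfer pair has priority at least $2(4\|g_0\|+1)-4\|g_0\|$, which proves (c). By (4), a pair in (d) has priority at most $4\|g_1\|-2(2\|g_1\|+5)=-10$. □

From now on, the context is $R_g$. Suppose a prefix-closed set of words of length at most $L$ has been designated as *expanded*. A word of length at most $L$ is *pending* if it is not expanded but all its proper prefixes are. A worklist is *orderly* if it consists of

- the kits of all pending words
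- some tokens of expanded words
- some spent sets, each formed from two tokens of expanded words, neither of which is in the worklist.

**Lemma 5.3** *An orderly worklist is an antichain. Its admissible pairs have $M\lambda<2\Lambda+1$, and its other pairs of distinct members have $M\lambda>2\Lambda+9$. If it contains an admissible pair, then every nearest pair is an admissible pair of maximum priority.*

**Proof.** Suppose $X\subsetneq Y$ are members. Spent sets have the largest size, so $X$ is not spent. If $X$ is a token, then $Y$ is spent and $X$ is one of the tokens that formed it. This is excluded.

Hence $X\in\mathit{Kit}(u)$ for a pending word $u$, and $[u]\subseteq Y$. If $Y$ belongs to the kit of a pending word, then $u$ is a proper prefix of that word. If $Y$ is a token or a spent set, it comes from one expanded word or from two that differ in one letter, and $u$ is a prefix of one of them. In all cases $u$ is expanded, a contradiction.

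Distinct members of an antichain are either adjacent or satisfy $|X\Delta Y|\ge3$. Admissible pairs have non-negative priority. The remaining assertions now follow from Lemma 5.2 and Theorem 3.1(c), (d). □

**Proof of Theorem 5.1** Arrange the words of length at most $L$ in their prefix tree, ordering siblings by their last digit. Preorder on this tree agrees with $\prec$ on words of length $L$. We show that the run begins with one *stage* for each word, in preorder. A word becomes expanded on the first iteration of its stage.

We prove by induction that every worklist during these stages is orderly, and that the following statements hold between stages.

(i) No two tokens in the worklist form an admissible pair.

(ii) Suppose $a$ receives $m=(i,d,h)$, the word $a^{(i)}$ is expanded, and $a$ is not. Then $\langle a^{(i)},m\rangle$ is in the worklist if and only if $v_h(a^{(i)})=0$.

By Theorem 3.1(a), joins are unions and $\mathbf C_1$ is the kit of the empty word. Thus the assertions hold initially.

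*Expansion.* Let $u$ be the next word. The other pending words are later siblings of $u$ or of its ancestors, so they have smaller values of $\phi$. By (i) and Lemmas 5.2 and 5.3, the next iteration joins exactly the expansion pairs of $\mathit{Kit}(u)$. The worklist remains orderly. If $|u|<L$, the stage ends, and (i) and (ii) are unaffected.

Otherwise write $a=u$. All tokens of $a$ are now present. The stage continues as long as two tokens form an admissible pair. Such pairs have higher priority than all expansion pairs. Joining them preserves orderliness, removes tokens and creates none. Hence the stage ends, and (i) then holds.

*Transfers.* By (i) at the start of the stage, every transfer pair now present involves $a$. Later words have no tokens yet, so $a$ is the receiver. These pairs are disjoint and outrank all other pairs, so all of them are joined first, in one or more iterations. By (ii), the token $\langle a,m\rangle$ of a received wire $m=(i,d,h)$ survives exactly when $v_h(a^{(i)})=1$. In other words, it survives exactly when $m$ has value $1$ at $a$.

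*Evaluation.* The remaining admissible pairs of tokens are arc pairs at $a$. The nodes now take turns in order of decreasing $\kappa$. At the turn of $x$, any arc pairs with tail $x$ that are still present have maximum priority and equal distance, so one iteration joins all of them. If there are none, the turn uses no iteration. We claim that, for every gate or received wire $x$,

$$\langle a,x\rangle\text{ is present at the turn of }x\iff x\text{ has value }1\text{ at }a.\tag{5}$$

No arc enters a received wire, so (5) holds for these wires. Let $y$ be a gate. Its token disappears before its turn exactly when there is an arc $x\to y$ such that $\langle a,x\rangle$ is present at the turn of $x$. By induction, this happens exactly when a gate or received wire of value $1$ feeds $y$. All other wires have value $0$, and $y$ is a NOR gate. This proves (5).

If $a$ sends $m=(i,d,h)$, then $\langle a,m\rangle$ can be removed during this stage only through the arc $y_h\to m$. By (5), it remains exactly when $v_h(a)=0$. The tokens of earlier words that occur in (ii) are untouched, since each has a unique transfer partner and that partner has not been created. Thus (ii) holds, and the induction is complete.

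Let $\mathbf C_K$ be the worklist after the last stage. It consists of tokens and spent sets, and it contains no admissible pair. Parts (a)–(c) follow from Lemma 5.3.

If $v_b(a^*)=1$, then the arc $y_b\to y^*$ produces $Z$ during the stage of $a^*$. Spent sets belong to no admissible pair, so $Z\in\mathbf C_K$. If $v_b(a^*)=0$, then $\langle a^*,y_b\rangle$ is removed before its turn, and $Z$ is not produced during any stage. The only member of $\mathbf C_K$ that can be contained in $Z$ is then $\langle a^*,y^*\rangle$. Every later cluster is a union of members of $\mathbf C_K$, so none equals $Z$. This proves (d). □

## 6 Cluster Membership

We can now answer the question in the introduction.

**Theorem 6.1**

(a) *Cluster Membership is* EXPTIME*-complete under polynomial-time many-one reductions, even for contexts in which every set of objects is an extent.*

(b) *It is* EXPTIME*-complete even if the context is reduced and $X$ is an extent with two elements.*

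(c) *There is a constant $c>0$ such that no deterministic algorithm solves it in time $2^{c|\mathcal O|}|\mathcal A|^{O(1)}$, even if $|X|=2$.*

**Proof.** The upper bounds follow from Lemma 2.1(a).

(a) Every language in EXPTIME is decided by a machine as in Theorem 4.1, with $\ell$ polynomial in $|w|$. Theorems 4.1, 5.1 and 3.1 produce $R_g$ and $Z$ in polynomial time. The machine accepts $w$ exactly when $Z\in\mathit{Clusters}(R_g)$.

(b) We add two objects $p,q$ that detect whether $Z$ appears. Put

$$e_0=\lceil\Lambda/2\rceil,\qquad\zeta=\frac{f(Z)+e_0}{M},\qquad e_1=\lceil\zeta(\Lambda+1)\rceil.$$

Then $0.998\le\zeta\le1.003$ and $1.49\Lambda\le e_0+e_1\le1.51\Lambda$. Give both $p$ and $q$ the attributes in $\sigma_{R_g}(Z)$ and $e_0$ shared new attributes. Give each of them $e_1$ further attributes of its own. The objects in $\mathcal O$ receive no new attributes. Call this context $R'$.

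Every singleton is an extent of $R'$, and so is $\{p,q\}$. A non-empty set $X\subseteq\mathcal O$ has the same attributes as before. By Theorem 3.1(a), $\sigma_{R_g}(X)\subseteq\sigma_{R_g}(Z)$ holds exactly when $Z\subseteq X$. Hence the closure of $X$ in $R'$ is $X\cup\{p,q\}$ if $Z\subseteq X$, and is $X$ otherwise.

By (1),

$$2\Lambda+2\le M\lambda(\{p\},\{q\})=2e_1/\zeta\le2\Lambda+5.\tag{6}$$

For non-empty $X\subseteq\mathcal O$, we also have

$$\lambda(\{p\},X)=\lambda(\{q\},X)=\lambda(Z,X)+\frac{e_0+e_1}{f(Z\cup X)}.$$

Theorem 3.1(b), (d) therefore gives

$$M\lambda(\{p\},Z)<1.6\Lambda,\qquad M\lambda(\{p\},X)>2.4\Lambda\quad\text{for }X\ne Z.\tag{7}$$

Let $\mathbf C_k$ continue to denote the worklists for $R_g$. By Theorem 5.1(a), (b) and inequalities (6) and (7), the worklist for $R'$ is $\mathbf C_k\cup\{\{p\},\{q\}\}$ as long as $k\le K$ and $Z$ has not appeared.

If the machine rejects, this holds at $k=K$. By Theorem 5.1(c), the unique nearest pair is then $\{p\},\{q\}$. Hence $\{p,q\}$ is a cluster.

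If the machine accepts, take the first $k\le K$ with $Z\in\mathbf C_k$. The worklist for $R'$ has $Z'=Z\cup\{p,q\}$ in place of $Z$, with the same attributes. Since $\mathbf C_k$ is an antichain, its distinct members satisfy $M\lambda\ge1.99\Lambda$. By (7), the nearest pairs are exactly $\{p\},Z'$ and $\{q\},Z'$, so both singletons are removed. From then on, every member of the worklist contains an object other than $p$ and $q$. Hence $\{p,q\}$ is not a cluster.

Thus $\{p,q\}\in\mathit{Clusters}(R')$ exactly when the machine rejects. This proves hardness for pairs, since EXPTIME is closed under complement.

To obtain a reduced context, add one attribute $\beta$. For each attribute $\alpha$ of $R'$, add an object $x_\alpha$ whose attributes are exactly $\alpha$ and $\beta$. The old rows are pairwise incomparable because singletons are extents, and the new rows are incomparable with all other rows. The objects $x_\alpha$ make the old columns pairwise incomparable. Each old column contains just one new object. It also contains an old object, because $|\mathcal O|>12$ and each attribute of $R_g$ misses at most $12$ objects of $\mathcal O$. So each old column is incomparable with the column of $\beta$, and the context is reduced.

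All the clusters considered above have more than two attributes, so their closures acquire no $x_\alpha$. Every pair involving a singleton $\{x_\alpha\}$ has $\lambda\ge1$, whereas the pairs joined above have $\lambda\le(2\Lambda+5)/M<1$. The new objects therefore take no part in the run until $\{p\}$ and $\{q\}$ have been removed, and the answer is unchanged.

(c) By the time hierarchy theorem [11], some language is decidable in deterministic time $2^{O(|w|)}$ but not in time $O(2^{|w|})$. For this language we may take $\ell=O(|w|)$. For $|w|\ge1$, the context $R'$ then has at most $C|w|$ objects, for a constant $C$, and $|w|^{O(1)}$ attributes. An algorithm as in (c), with $c=1/(2C)$, would decide the language in time $2^{|w|/2}|w|^{O(1)}$. This is a contradiction. □

All the extents of a context can be listed in polynomial space and with polynomial delay [10]. The selected extents behave differently.

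**Corollary 6.2** *Unless* PSPACE = EXPTIME, *no algorithm lists $\mathit{Clusters}(R)$ in polynomial space, in any order.*

**Proof.** Comparing each listed set with $X$ would solve Cluster Membership in polynomial space. □

## 7 Discussion

Rice and Siff characterize extents by a metric condition that is easy to check ([15], Theorem 3.5). Theorem 6.1 shows that their clusters have no characterization that can be checked in polynomial time. The difficulty does not come from the lattice, which in Theorem 6.1(a) is just a power set.

It comes from the rule for ties. If only one nearest pair is joined on each iteration, the worklist shrinks and the run takes polynomial time. By Lemma 2.1(b), the run also takes polynomial time if no iteration has more than three ties. Our construction uses ties both to copy the circuit and to give its gates several successors, and an expansion can involve a number of ties proportional to $|\mathcal O|$. We do not know whether some fixed number of ties per iteration already makes the problem intractable.

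These are worst-case results. The contexts depend on exact equalities between distances, and their number of attributes is a polynomial of high degree. They do not conflict with the good behavior on real and random data reported in [15].

## 8 Related Work

The algorithm and the pseudometric are from [15], which also gives examples with exponentially many clusters and proves linear bounds when each iteration has at most one tie. Krajči [12] adapted the method to fuzzy contexts. Fernández and Gómez [9] remove the dependence on tie-breaking in a different way, by merging more than two clusters at once. In concept analysis, Kuznetsov [13] proved that counting all concepts is #P-complete. We know of no earlier study of the complexity of recognizing the concepts selected in [15].

Prediction problems have been studied for other algorithms. Average linkage on graphs is P-complete [6], and it is hard for the comparator circuit class CC even on trees [3]. Centroid linkage is also CC-hard [2]. These procedures run in polynomial time, so the results concern parallel computation. Closest to Theorem 6.1 are the PSPACE-completeness theorems for the simplex method ([1], [8]) and for the $k$-means method [16]. Those algorithms maintain a state of polynomial size, and the resulting intractability depends on the assumption P ≠ PSPACE. Here the worklist serves as an exponentially large memory, which is why an unconditional bound is possible.

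Several ingredients of the proof are standard. The Möbius inversion in Section 3 is the usual way to recover the weights of a coverage function, as in [4]. Evaluating NOR gates by greedy deletion underlies the P-completeness of the lexicographically first maximal independent set, a result that goes back to Cook [5]. The passage from polynomial to exponential time through succinct descriptions is treated in [14], and Section 4 uses the usual Turing machine tableau. The path in Lemma 4.2 is related to reflected Gray codes, and exponentially long paths for chains of three-valued variables are known in planning [7]. What is new here is the control of $\rho_R$ in Theorem 3.1 and its use in Theorem 5.1 to make the algorithm build and schedule the whole computation.

## 9 Examples

**Example 9.1** Table 1 shows the path of Lemma 4.2 for $\ell=3$. Consecutive words differ in one letter, and their digit strings increase.

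| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\omega(t)$ | 000 | 100 | 110 | 111 | 112 | 122 | 121 | 120 |
| digits | 022 | 102 | 110 | 111 | 112 | 120 | 121 | 122 |
| $j(\omega(t))$ | 0 | 1 | 2 | 3 | 3 | 2 | 3 | 3 |

Table 1

**Example 9.2** Take $L=b=1$, with wires $m_1=(1,1,1)$ and $m_2=(1,2,1)$ and a single gate $y=\mathrm{NOR}(m_1,m_2)$. Then $v(0)=1$, $v(1)=0$ and $v(2)=1$. If the auxiliary gate $y^*$ is omitted, the construction has seven objects. Table 2 shows its first seven iterations.

| iteration | pairs joined | effect |
|---|---|---|
| 1 | 12 expansion pairs | the kits of $0,1,2$ are created |
| 2 | 3 expansion pairs | the tokens of $0$ are created |
| 3 | $\langle0,y\rangle,\langle0,m_1\rangle$ | $v(0)=1$, so the sent token is removed |
| 4 | 3 expansion pairs | the tokens of $1$ are created |
| 5 | $\langle1,m_1\rangle,\langle1,y\rangle$ | $v(1)=0$, so $\langle1,m_2\rangle$ remains |
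| 6 | 3 expansion pairs | the tokens of $2$ are created |
| 7 | $\langle1,m_2\rangle,\langle2,m_2\rangle$ | $\langle2,y\rangle$ survives, recording $v(2)=1$ |

Table 2
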